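# Termination of Active Learning by Spherical Subdivision

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simplex algorithm of Henrich and Obermayer learns a hemisphere classifier on $S^n$ by repeatedly halving the longest edge of a simplicial version space. Its first $n+1$ queries are orthogonal. We ask what happens if they are not. Although longest-edge bisection converges for every Euclidean simplex, we show that it converges for every spherical simplex if and only if $n\le 3$. For $n\ge4$ there is an open set of initial simplices from which the algorithm can run forever without its longest edge falling to a right angle. For all large $n$ we determine the critical initial edge length exactly. It exceeds $\pi/2$ by only $(1+o(1))2^{-(n+1)/2}$. Hard bounds on the number of labels are also lost, with probability tending to one, if the initial queries are drawn at random.

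**Keywords:** active learning, longest-edge bisection, spherical simplices, termination, sharp threshold

## 1. Introduction

A learner that constructs its own queries can control the shape of its version space. Henrich and Obermayer (2008) use this freedom to keep the version space of a hemisphere classifier a spherical simplex. They begin with $n+1$ orthogonal queries, which confine the classifier to an orthant of $S^n$. Every further query cuts a longest edge at its geodesic midpoint. After an initial plateau at $\pi/2$, which lasts at most $n(n+1)/2$ steps, the maximal edge length decreases to zero. This gives an error bound that holds for every true classifier.

Any $n+1$ linearly independent labeled points determine a simplex, so the procedure can be started from other data as well. Oblique simplices arise when the first labels come from a passive sample, when the orthogonal matrix has been rounded, and when distances are adapted to correlated features. This leads to our question: *Does the plateau always end, and if not, how far from an orthant may the initial version space be?*

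The Euclidean theory suggests that nothing can go wrong. Kearfott (1978) proved that $k$ longest-edge bisections multiply the diameter of any Euclidean $n$-simplex by at most $(\sqrt3/2)^{\lfloor k/n\rfloor}$. Kelner (2020) derived from this a label bound for a flat variant of the simplex algorithm. Korotov (2026), Adiprasito et al. (2026) and Korotov and Křížek (2026) have recently shown that the *shapes* of the simplices can degenerate, but the diameters in their examples still tend to zero. Failure of convergence is known for other subdivision rules (see Dickinson, 2014; Korotov and Michaud, 2026). We know of no earlier example for the longest-edge midpoint rule.

On the sphere this rule does fail. For $n\ge4$, let $\delta_n$ be the solution in $(0,\frac12)$ of

$$2\delta\,(2-2\delta)^{(n-1)/2}=1, \tag{1}$$

and put $\theta_n:=\arccos(-\delta_n)$. Thus $\theta_4\approx107.8^\circ$, $\theta_5\approx101.0^\circ$, and $\theta_n-\pi/2\sim2^{-(n+1)/2}$. We prove the following.

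- For $n\le3$, the algorithm terminates from every simplex.
- For $n\ge4$ and every $\theta>\theta_n$, it can run forever from an open set of simplices whose edges are all shorter than $\theta$.
- For all sufficiently large $n$, it terminates from every simplex whose edges are all shorter than $\theta_n$.

The cause is that the diameter of an obtuse spherical simplex need not be attained at its vertices. One vertex can therefore circulate forever near the opposite facet, always belonging to the longest edge, while that facet is never cut.

Section 2 fixes the notation, and Section 3 treats low dimensions. We construct the non-terminating runs in Section 4 and state the matching bound in Section 5. Section 6 deals with random initial queries and correlated data. Two longer proofs are deferred to the appendices.

## 2. A Geometric Setup for Oblique Queries

Put $N:=n+1$. A *simplex* $S\subset S^n$ consists of the unit vectors in the cone spanned by $N$ linearly independent unit vectors, its vertices. We measure an edge $\{x,y\}$ by its *obtuseness* $p(x,y):=-\langle x,y\rangle$, which increases with its length. We write $p(S)$ for the maximal obtuseness of an edge of $S$. The midpoint $m$ of an edge satisfies

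$$m=\frac{x+y}{s},\qquad s=\sqrt{2-2p(x,y)},\qquad \langle m,x\rangle=\langle m,y\rangle=\frac s2. \tag{2}$$

**Definition 1 (Runs)** *A* run *is a sequence of simplices $S_0\supset S_1\supset\cdots$ in which $S_{t+1}$ arises by replacing one end of a longest edge of $S_t$ with the midpoint of that edge. The run* converges *if the maximal edge length tends to zero. It* stalls *if $p(S_t)>0$ for all $t$.*

The label of the query decides which end is replaced. If the true classifier $c^*$ is expanded in the current vertices, it is the end with the smaller coefficient. The algorithm stops when all edges are shorter than a given $\varepsilon>0$.

Suppose that all runs from $S_0$ converge. By König's lemma, the number of labels needed for a given $\varepsilon$ is then bounded independently of $c^*$. Now suppose that a run compatible with the learner's tie-breaking rule stalls. For every $k$, all classifiers in the interior of $S_k$ lead the learner to $S_k$, so no such bound exists for $\varepsilon\le\pi/2$. Moreover, $S_k$ contains two classifiers that disagree on more than half of the sphere. For uniform data, no output can then be guaranteed an error below $1/4$.

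**Proposition 2** *Every run either converges or stalls.*

**Proof** Let $\gamma_t:=-p(S_t)$ and suppose that $\gamma_t\ge0$ for some $t$. By Equation 2, the new vertex has scalar product at least $2\gamma_t/\sqrt{2+2\gamma_t}\ge\gamma_t$ with every other vertex. Hence $\gamma_t$ is nondecreasing from then on. While $\gamma_t=0$, each step removes an orthogonal pair and creates none. So the limit $\gamma$ is positive.

If $\gamma<1$, then $2\gamma/\sqrt{2+2\gamma}>\gamma$. Eventually every new edge has scalar product greater than $\gamma$, while every step removes an edge with scalar product at most $\gamma$. This is impossible, so $\gamma=1$. ■

Let $v_0,\dots,v_n$ be the vertices of $S_0$, called the *initial* vertices. Let $h$ be the linear functional with $h(v_i)=1$ for all $i$. On $S_0$ we have $1\le h\le H$ for some constant $H$. The chart $x\mapsto x/h(x)$ maps $S_t$ onto a Euclidean simplex $T_t$. In a stalling run, each midpoint is farther than $\pi/4$ from both ends of its edge. By compactness, the corresponding distances in the chart are at least some fixed $\tau>0$.

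Stalling concerns hard bounds rather than almost sure termination:

**Proposition 3** *For every $S_0$ and every tie-breaking rule, the run converges for almost every $c^*\in S_0$.*

**Proof** Draw the image of $c^*$ uniformly from $T_0$. Given the first $t$ labels, it is uniform on $T_t$. The centroids of the $T_t$ therefore form a bounded martingale, which converges almost surely. In a stalling run the centroid moves by at least $\tau/N$ at every step. ■

## 3. Spheres of Low Dimension

We think of a simplex as having $N$ *positions*, and let each midpoint take the position of the vertex it replaces. A position is *moving* if it is updated infinitely often. Every other position eventually holds a vertex that is never replaced, which we call *permanent*. At least one position is moving.

**Proposition 4** *A stalling run has at least three permanent vertices.*

**Proof** Work in the chart, and choose a subsequence of times along which the vertex in each position converges. The set $K:=\bigcap_tT_t$ is the convex hull of these limits. The limit of a moving position lies on a segment in $K$, at distance at least $\tau$ from both ends. It is therefore not an extreme point. Hence $K$ is not a single point, and it is the convex hull of the permanent vertices.

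If there were only two permanent vertices $a,b$, all other limits would lie strictly between them. Then $\{a,b\}$ would at some time be the unique longest edge, and it would be cut. ■

Suppose that, in a stalling run, some moving position is eventually paired only with permanent vertices. Start counting once this is the case and all permanent vertices have appeared. Let $x_0,x_1,\dots$ be the successive vertices in that position, and let $a_0,a_1,\dots$ be their partners. Then

$$x_{t+1}=\frac{x_t+a_t}{s_t},\qquad s_t=\sqrt{2-2p_t}<\sqrt2,\qquad p_t:=p(x_t,a_t)\ge\beta, \tag{3}$$

where $\beta$ is the maximal obtuseness of an edge between permanent vertices.

Put $w_{t,j}:=1/(s_{t-1}\cdots s_{t-j})$ and $w_{t,0}:=1$. Iterating Equation 3 gives $x_t=w_{t,k-1}x_{t-k+1}+\sum_{j=1}^{k-1}w_{t,j}a_{t-j}$. If $a_{t-k}=a_t$, then Equation 2 yields the *return formula*

$$p_t=\sum_{j=1}^{k-1}w_{t,j}\,p(a_{t-j},a_t)-\frac{s_{t-k}}2\,w_{t,k-1}. \tag{4}$$

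Since $p_t>0$ and returns do occur, we have $\beta>0$. For the same reason, consecutive partners are distinct.

**Proposition 5** *For $n\le3$, every run on $S^n$ converges.*

**Proof** By Proposition 4, a stalling run must have $n=3$, three permanent vertices and one moving position. So Equations 3 and 4 apply.

As in the perceptron convergence proof (Novikoff, 1962), we follow a linear functional. We have $s_th(x_{t+1})=h(x_t)+h(a_t)\ge(1+1/H)h(x_t)$, and hence

$$s_0s_1\cdots s_{T-1}\ge(1+1/H)^T/H\longrightarrow\infty. \tag{5}$$

In particular, some $s_t$ exceeds $1$, so that $\beta<\frac12$. Using $p_t\ge\beta$, Equation 4 with $k=2$ and $k=3$ now gives

$$a_{t+2}=a_t\ \Rightarrow\ s_t+s_{t+1}\le1,\qquad\quad a_{t+3}=a_t\ \Rightarrow\ s_t+s_{t+1}s_{t+2}\le1+s_{t+1}.$$

In both cases, $E_t:=s_t-s_{t+1}+s_{t+1}s_{t+2}-1\le0$.

If neither case holds at $t$, then $a_{t+1},a_{t+2},a_{t+3}$ alternate between two vertices. So the first case holds at $t+1$, and

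$$E_t+E_{t+1}=s_t-2+s_{t+2}(s_{t+1}-1+s_{t+3})\le\sqrt2-2+s_{t+2}(\sqrt2-s_{t+2})\le\sqrt2-\tfrac32<0.$$

These pairs $\{t,t+1\}$ are disjoint, so the partial sums of the $E_t$ are bounded above. Thus $\sum_{t<T}s_{t+1}s_{t+2}\le T+C$ for a constant $C$. The inequality of arithmetic and geometric means gives $\prod_{t<T}s_{t+1}s_{t+2}\le e^C$, contrary to Equation 5. ■

## 4. Periodic Subdivisions

From now on $n\ge4$. The function $\varphi(s):=s^{n-1}(2-s^2)$ is unimodal on $[1,\sqrt2]$, with $\varphi(1)=1$, $\varphi'(1)=n-3>0$ and $\varphi(\sqrt2)=0$. So there is a unique $\sigma_n\in(1,\sqrt2)$ with $\varphi(\sigma_n)=1$, and $\varphi>1$ exactly on $(1,\sigma_n)$. The solution of Equation 1 is $\delta_n=1-\sigma_n^2/2$.

Consider the point $s$ with $1-s^2/2=1/(n-1)$. For $n=4$ we have $\varphi(s)=\sqrt{256/243}>1$. For $n\ge5$ and $y=(n-1)/2$ we have $\varphi(s)\ge(3/2)^y/y\ge e\ln\frac32>1$. Hence $\delta_n<1/(n-1)$.

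Equation 1 can be written as $\delta_n=2^{-(n+1)/2}(1-\delta_n)^{-(n-1)/2}$. This gives first $\delta_n=O(2^{-n/2})$, and then

$$\delta_n=(1+o(1))\,2^{-(n+1)/2}.$$

**Proposition 6** *Let $n\ge4$ and $\delta>\delta_n$. There is a nonempty open set of simplices $S_0\subset S^n$ with $p(S_0)<\delta$ and the following property. For every $c^*$ in the relative interior of a certain facet of $S_0$, the run stalls, and its longest edge is unique at every step.*

**Proof** We first construct a periodic orbit for a degenerate simplex. Choose $s\in(1,\sigma_n)$ and put

$$q:=1-\frac{s^2}2,\qquad \beta:=\frac{1+q(s^n-1)}{s+s^2+\dots+s^{n-1}}>0.$$

Summing the geometric series gives

$$(q-\beta)(s+\dots+s^{n-1})=q\,\frac{s^n(2-s)-1}{s-1}-1=\frac{s(2-s)}{2(s-1)}\,(\varphi(s)-1)>0.$$

Taking $s$ close to $\sigma_n$, we obtain $\beta<q<\min\{\delta,1/(n-1)\}$. In particular, there are unit vectors $a^*_1,\dots,a^*_n\in\mathbb R^n$ with pairwise scalar product $-\beta$. Read their indices modulo $n$ and define

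$$x^*_t:=\frac1{s^n-1}\sum_{j=1}^ns^{n-j}a^*_{t-j}.$$

Then $x^*_t+a^*_t=s\,x^*_{t+1}$, and

$$p(x^*_t,a^*_{t-j})=\frac\beta{s-1}-\frac{(1+\beta)s^{n-j}}{s^n-1},\qquad 1\le j\le n.$$

This has its unique maximum at $j=n$, where it equals $q$ by the choice of $\beta$. By symmetry, $\|x^*_t\|$ does not depend on $t$. The recursion gives $s^2\|x_t^*\|^2=\|x_t^*\|^2-2q+1$, so $\|x^*_t\|=1$. Since $q>\beta$, the pair $\{x_t^*,a_t^*\}$ is the unique longest edge among $x^*_t,a^*_1,\dots,a^*_n$. Its midpoint is $x^*_{t+1}$.

Next we show that this orbit is stable. Fix $r\in(1,s)$. In any Euclidean space containing $\mathbb R^n$, consider unit vectors with

$$\|a_i-a_i^*\|\le(r-1)\rho\quad\text{for all }i,\qquad \|x-x_t^*\|\le\rho. \tag{6}$$

Choose $\rho>0$ so small that $s-r\rho\ge r$, and that for every $t$ these conditions make $\{x,a_t\}$ the unique longest edge, with obtuseness in $(0,\delta)$.

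The vectors $x+a_t$ and $x^*_t+a^*_t$ are at distance at most $r\rho$, and both have norm at least $r$. On vectors of norm at least $r$, normalization is $1/r$-Lipschitz. Hence the midpoint of $\{x,a_t\}$ is within $\rho$ of $x^*_{t+1}$. So Equation 6 persists for as long as $x$ is the end that is replaced.

The simplices in $S^n$ that satisfy Equation 6 strictly for $t=0$ form a nonempty open set. If $c^*$ is a positive combination of $a_1,\dots,a_n$, its coefficient at $x$ is zero. Therefore $x$ is replaced at every step. ■

These simplices have some short edges. Asymptotically the same threshold is reached by simplices in which *every* edge is almost a right angle.

**Proposition 7** *Fix $\eta>0$, and let $n$ be sufficiently large. The equilateral simplex with obtuseness $\delta=(1+\eta)\delta_n$ has a stalling run for every tie-breaking rule.*

**Proof** Let $x_0=v_0$ be an end of the first edge that is cut, and take $c^*$ in the relative interior of the opposite facet. We show by induction that every cut edge joins the current vertex $x_t$ in the position of $v_0$ to some $v_i$, $i\ge1$, and has obtuseness at least $\delta$. The label then replaces $x_t$.

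Assume this for the first $t\ge1$ steps. Write $x_t=\sum_i\xi_iv_i$ and $h_t:=h(x_t)$. Then

$$p(x_t,v_i)=\delta h_t-(1+\delta)\xi_i,$$

so the longest edges at $x_t$ lead to those of $v_1,\dots,v_n$ with the least coefficient.

Put $r:=\sqrt{2-6\delta}\ge4/3$. If $h_j\le3$, then the normalizing factor $s_j$ of step $j$ lies in $[r,\sqrt2]$. From $h_0=1$ and $h_{j+1}=(h_j+1)/s_j$ we obtain

$$1+\sqrt2\,(1-2^{-j/2})\le h_j\le3\qquad(j\le t).$$

A step adds $1$ to the least of $\xi_1,\dots,\xi_n$ and divides all coefficients by $s_j$. If these $n$ coefficients were all below $1$, the least becomes the largest and the others keep their order. So the vertices are used cyclically. In turn, cyclic use bounds the coefficient of a vertex last used $j$ steps ago by $r^{-j}/(1-r^{-n})<1$. Both properties thus persist.

The least coefficient is therefore $0$ for $t<n$, and at most $1/(r^n-1)$ for $t\ge n$. In the first case, the maximal obtuseness at $x_t$ is $\delta h_t>\delta$. In the second case it is at least

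$$\delta+\sqrt2\,\delta\,(1-2^{-n/2})-\frac{1+\delta}{r^n-1}=\delta+(\eta+o(1))\,2^{-n/2}>\delta.$$

All edges not containing $x_t$ have obtuseness $\delta$, which completes the induction. ■

## 5. The Critical Edge Length

To show that Proposition 6 is sharp, we must exclude every other mechanism. Several positions might move and interact. Also, the permanent vertices might be midpoints that span more obtuse edges than any edge of $S_0$. Both possibilities are controlled by the ancestry of the vertices.

The *pedigree* of a vertex is a binary tree with that vertex at the root. Below each midpoint we place the two ends of its edge, and we continue until initial vertices are reached. These are the leaves, and all other nodes are *inner*. The same vertex may occur at several nodes.

**Proposition 8** *Let $L\ge2$ be an integer. Consider a stalling run with $p(S_0)\le\delta$, where $0<\delta\le2^{-L/2}/N^3$. Then every edge occurring in the run has obtuseness at most $2N\delta$. Moreover, in any pedigree, a connected set of inner nodes of diameter at most $L-2$ has at most $n$ elements.*

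**Proof** For $x=\sum\xi_iv_i$ and $y=\sum\zeta_iv_i$ in $S_0$ we have $\langle x,y\rangle\ge\sum\xi_i\zeta_i-\delta h(x)h(y)$. Taking $y=x$ gives $1\ge h(x)^2(1/N-\delta)$, so $h(x)^2\le2N$. Hence

$$p(x,y)+\sum_i\xi_i\zeta_i\le2N\delta, \tag{7}$$

which proves the first claim.

Color each vertex by the index of one of its largest coefficients. Since $h\ge1$, this coefficient is at least $1/N$. Take two nodes of the same color $i$ at distance $\ell$, neither lying below the other. Let $x,y$ be the two nodes just below the point where their paths from the root separate.

All cut edges are obtuse, so a coefficient shrinks by at most a factor $\sqrt2$ in each step up the tree. Thus $\xi_i\zeta_i\ge2^{-(\ell-2)/2}/N^2$. As $p(x,y)>0$, Equation 7 gives $2^{-\ell/2}<N^3\delta$, that is, $\ell>L$.

A connected set of $M$ inner nodes has exactly $M+1$ nodes outside it that lie directly below one of its members. None of these lies below another. If the set has diameter at most $L-2$, their distances are at most $L$, so their colors differ. Hence $M+1\le N$. ■

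**Proposition 9**

*(a) For every $n$, all runs from a simplex with $p(S_0)\le2^{-(n+2)/2}/N^3$ converge.*

*(b) For all sufficiently large $n$, all runs from a simplex with $p(S_0)<\delta_n$ converge. The constant $\delta_n$ cannot be increased.*

For part (a), note that $n+1$ successive midpoints in a moving position form a path of diameter $n$ in a pedigree. Proposition 8 with $L=n+2$ excludes this in a stalling run. The last sentence of part (b) is Proposition 6. The convergence statement is proved in Appendix A.

## 6. Random Queries and Correlated Data

**Random initial queries.** One might hope that the simplices of Section 4 are exceptional. For a learner that starts from a passive sample, the opposite is true.

**Proposition 10** *Draw $n+1$ points independently and uniformly from $S^n$, and let $S_0$ be the version space of any fixed vector of labels. With probability tending to one as $n\to\infty$, the simplex $S_0$ has a stalling run for every tie-breaking rule.*

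Thus, with high probability, all but a vanishing fraction of the $2^{n+1}$ possible initial version spaces admit no hard label bound. The proof is in Appendix B.

**Correlated features.** Let the data be centered Gaussian on $\mathbb R^{n+1}$, with unit variances and nonsingular correlation matrix $\Sigma$. Two linear classifiers $c_1,c_2$ without bias disagree with probability

$$d^G(c_1,c_2)=\frac1\pi\,\angle(\Sigma^{1/2}c_1,\Sigma^{1/2}c_2).$$

A learner that knows $\Sigma$ may query the coordinate vectors and then take both lengths and midpoints with respect to $d^G$. The map $c\mapsto\Sigma^{1/2}c/\|\Sigma^{1/2}c\|$ turns this procedure into a run. The scalar products of its initial vertices are $\pm\Sigma_{ij}$, and they equal $\Sigma_{ij}$ if all initial labels are $1$. Propositions 7 and 9 therefore give:

**Proposition 11** *Fix $\eta>0$, and let $n$ be sufficiently large. If $|\Sigma_{ij}|<\delta_n$ for all $i\ne j$, this learner terminates for every true classifier. If $\Sigma_{ij}=-(1+\eta)\delta_n$ for all $i\neq j$, it stalls for some true classifier.*

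In the second case the eigenvalues of $\Sigma$ are $1+O(n\delta_n)$. The induced density on $S^n$, relative to the uniform one, is $(\det\Sigma)^{-1/2}\langle x,\Sigma^{-1}x\rangle^{-N/2}=1+O(n^22^{-n/2})$. So the failure occurs for data that is exponentially close to uniform.

## 7. Conclusion

The orthogonal initialization of Henrich and Obermayer (2008) guarantees termination, but in high dimensions it does so with almost no margin. The tolerance is unlimited up to $S^3$, becomes limited on $S^4$, and equals $\delta_n$ for all large $n$. At $n=106$, the value $\delta_n$ is already below the unit roundoff $2^{-53}$ of double precision. For oblique initial data, a remedy is to take lengths and midpoints in the flat chart $x\mapsto x/h(x)$, where Kearfott's theorem applies.

We have not computed the dimension from which Proposition 9(b) holds. For the remaining $n\ge4$, our results place the critical obtuseness between $2^{-(n+2)/2}/(n+1)^3$ and $\delta_n$. Whether it equals $\delta_n$ there as well is open.

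## Appendix A.

Here we prove the convergence statement of Proposition 9(b). The symbols $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$, uniformly in the run and in time.

**Proof** Suppose that a run with $\delta:=p(S_0)<\delta_n$ stalls. For large $n$ we have $0<\delta\le2^{-n/2}$, so Proposition 8 applies with $L:=\lfloor n-6\log_2N\rfloor$. We derive a contradiction in five steps.

*1. Moving positions eventually stop interacting.* Put $\ell:=\lfloor L/2\rfloor-1$, and wait until every moving position has been updated at least $\ell$ times. Suppose that an edge $\{x,y\}$ between two moving positions is then cut, with midpoint $z$. Consider the following nodes:

- $z$ and its next $\ell$ successors in the same position;
- $x$ and its last $\ell-1$ predecessors in the same position;
- $y$ and its last $\ell-1$ predecessors in the same position.

In the pedigree of the last successor of $z$, they form a connected set of $3\ell+1>n$ inner nodes, of diameter $2\ell\le L-2$. This contradicts Proposition 8.

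We may therefore follow a single moving position and use Equations 3 and 4. We have $0<\beta\le p_t\le2N\delta_n$. Hence $s_t=\sqrt2+o(1)$, and $w_{t,j}=(1+o(1))2^{-j/2}$ for $j\le n$.

*2. Almost all partners are initial vertices.* Take $L-3$ consecutive times $t$. The nodes $x_{t+1}$, together with those $a_t$ that are not initial, form a connected set of inner nodes of diameter at most $L-2$. So at most $n-L+3=O(\log n)$ of these $a_t$ are not initial.

Call $t$ *clean* if $a_t,a_{t-1},a_{t-2},a_{t-3}$ are all initial. The other times have upper density $O((\log n)/n)$. At a clean time, $p(a_{t-j},a_t)\le\delta$ for $j=1,2,3$. The weights of these three terms in Equation 4 satisfy

$$w_{t,1}+w_{t,2}+w_{t,3}\ge2^{-1/2}+2^{-1}+2^{-3/2}>\tfrac32. \tag{8}$$

*3. Short returns occur at clean times.* For all large $t$ there is a least $k_t\ge1$ with $a_{t-k_t}=a_t$. There are at most $n$ permanent vertices, and the return times of each one up to time $T$ sum to at most $T$. Hence $\sum_{t\le T}k_t\le nT$.

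If $k_t\le n$, then Equation 4 gives

$$\beta\le p_t\le(1+\sqrt2+o(1))\,\beta-(1-o(1))\,2^{-k_t/2}, \tag{9}$$

and therefore

$$\beta\ge(1-o(1))\,2^{(n-k_t)/2}\,\delta_n. \tag{10}$$

Since $\beta\le2N\delta_n$, we have $k_t\ge n-D$ for all large $t$, with $0\le D=O(\log n)$. The average of $k_t$ is asymptotically at most $n$. So the times with $k_t\le n$ have lower density at least $1/(D+1)$. By step 2, infinitely many of them are clean.

*4. The partners are used cyclically.* We claim that $\beta\le(1+o(1))\delta_n$. We may assume $\beta>\delta_n$. At a clean time with $k_t\le n$, we have $k_t\ge n-D\ge4$, so Equation 8 improves Equation 9 to

$$\beta\le(1+\sqrt2+o(1))\,\beta-\tfrac32(\beta-\delta_n)-(\sqrt2-o(1))\,\delta_n.$$

That is, $(\frac32-\sqrt2-o(1))\beta\le(\frac32-\sqrt2+o(1))\delta_n$, which proves the claim.

Equation 10 now excludes $k_t\le n-1$. So any $n$ consecutive partners are eventually distinct. As there are at most $n$ permanent vertices, $k_t=n$ for all large $t$.

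*5. Comparison with the critical orbit.* Take the right-hand side of Equation 4 for $k=n$, and replace each $p(a_{t-j},a_t)$ by $\beta$. The result is a function $\Psi$ of $(p_{t-1},\dots,p_{t-n})$, and it bounds $p_t$ from above.

From $\sigma_n^{1-n}=2-\sigma_n^2=2\delta_n$ we get $\sum_{j=1}^{n-1}\sigma_n^{-j}=1+\sigma_n$. With $y:=\beta-\delta_n$, it follows that

$$\Psi(\delta_n,\dots,\delta_n)=(1+\sigma_n)\beta-\sigma_n\delta_n=\beta+\sigma_ny.$$

On the box $[0,2N\delta_n]^n$, the absolute values of the terms of $\Psi$ sum to $O(\delta_n)$. Each term has logarithmic partial derivatives of absolute value at most $1$. So there is $\kappa=O(n\delta_n)=o(1)$ such that, for all large $t$,

$$\beta\le p_t\le\beta+\sigma_ny+\kappa\max_{1\le j\le n}|p_{t-j}-\delta_n|. \tag{11}$$

Let $\Delta:=\limsup_t|p_t-\delta_n|$. Equation 11 gives $\Delta\le(1+\sigma_n)|y|+\kappa\Delta$, so $\Delta\le3|y|$. It then also gives $0\le\sigma_ny+3\kappa|y|$, so $y\ge0$.

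In particular $\beta>\delta$. By Equation 8, at clean times we may subtract $\frac32(\beta-\delta)$ from the right-hand side of Equation 11. Letting $t\to\infty$ through clean times, we obtain

$$0\le\left(\sigma_n+3\kappa-\tfrac32\right)y-\tfrac32(\delta_n-\delta).$$

For large $n$ the right-hand side is negative, because $\sigma_n<\sqrt2<\frac32$ and $\delta<\delta_n$. So no run stalls, and Proposition 2 completes the proof. ■

## Appendix B.

Here we prove Proposition 10. Passing from a bad face to the whole simplex, in order to treat random simplices, is an idea used by Adiprasito et al. (2026, Lemma 3.9 and Corollary 1.4) for shape degeneration. In our setting the facet normals are independent rather than the vertices, so we need two results on random matrices.

Let $A$ be an $N\times N$ matrix with independent standard Gaussian entries and singular values $\mu_1\le\dots\le\mu_N$.

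- The variable $\sqrt N\mu_1$ converges in distribution to an almost surely positive limit (Edelman, 1988).
- There are absolute constants $c,c_1,c_2,C>0$ such that, for $2\le j\le N/2$, the inequalities $c_1j\le\sqrt N\mu_j\le c_2j$ hold with probability at least $1-Ce^{-cj^2}$ (Szarek, 1991).

**Proof** Let $z_1,\dots,z_5\in\mathbb R^4$ be the vectors $a^*_1,\dots,a_4^*,x_0^*$ from the proof of Proposition 6 in dimension four. Call five vertices a *trap* if, after an orthogonal transformation, they satisfy Equation 6 with $t=0$ for this configuration.

Suppose that $S_0$ contains a trap. Whenever the chosen edge has an end outside the five positions of the trap, replace such an end. Otherwise the chosen edge is the longest edge of the trap, and we replace its vertex $x$. Equation 6 persists, so the run stalls. It remains to find a trap.

By symmetry we may assume that all labels are $1$. The queries are the normalized rows of $A$, so the vertices of $S_0$ are the normalized columns of $A^{-1}$. Put

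$$\lambda_j:=\mu_j^{-1}\Big/\Big(\sum_i\mu_i^{-2}\Big)^{1/2},\qquad \Lambda:=\operatorname{diag}(\lambda_1,\dots,\lambda_N).$$

Up to a rotation and a common factor, the columns of $A^{-1}$ are distributed as $\Lambda u_1,\dots,\Lambda u_N$. Here $(u_i)$ is a uniformly random orthonormal basis, independent of $\Lambda$.

Fix $\eta>0$. Apply Szarek's bound for all $J\le j\le N/2$, with $J\ge4$ a large constant, and Edelman's result for $j<J$. Using monotonicity in $j$, we find that for large $N$, with probability at least $1-\eta$,

$$\sqrt N\mu_4\le c_2J\qquad\text{and}\qquad\sqrt N\mu_j\ge c_3j\quad\text{for all }j,$$

where $J$ and $c_3>0$ depend only on $\eta$. On this event, $\lambda_4\ge\lambda$ for some $\lambda=\lambda(\eta)>0$. Condition on such a $\Lambda$.

Generate the $u_i$ by Gram–Schmidt orthonormalization of independent standard Gaussian vectors $g_i$. For fixed $i$, we have $\sqrt Nu_i=g_i+\sum_{j\le i}\epsilon_{ij}g_j$, where $\epsilon_{ij}\to0$ in probability. Since $\mathbb E\|\Lambda g_j\|^2=1$, it follows that $\|\sqrt N\Lambda u_i-\Lambda g_i\|\to0$ in probability, uniformly in $\Lambda$.

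Identify $\mathbb R^4$ with the first four coordinates. Choose a constant $R$ so large that any five vectors within distance $4$ of $Rz_1,\dots,Rz_5$, respectively, form a trap after normalization. The first four coordinates of $\Lambda g_i$ are independent Gaussians with standard deviations in $[\lambda,1]$. The remaining part is independent of them and has norm at most $2$ with probability at least $3/4$. Hence

$$\Pr\big(\|\Lambda g_i-Rz_k\|\le3\big)\ge b\qquad(k=1,\dots,5)$$

for some $b=b(\eta)>0$.

Now split the first $5M$ indices into $M$ groups of five, with $M$ fixed. The vectors $\Lambda g_i$ are conditionally independent, so

$$\limsup_{n\to\infty}\ \Pr(S_0\text{ contains no trap})\le\eta+(1-b^5)^M.$$

Let $M\to\infty$ and then $\eta\to0$. ■
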